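\documentclass{amsart}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{stmaryrd}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\assign}{\leftarrow}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\CCxx}{\CC \llbracket x \rrbracket}
\newcommand{\fourier}{\mathcal{F}}

\begin{document}

\title[Simpler algorithms for the square root and reciprocal]{Simpler algorithms for the square root and reciprocal of power series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Harvey proved that, in the usual FFT cost model, the square root and the reciprocal of a complex power series with constant term $1$ cost asymptotically at most $4/3$ and $13/9$ polynomial multiplications. We give a short proof of both bounds. Each algorithm is a single loop that obtains the next block of coefficients from an explicit formula, using one inverse transform. In both cases the proof yields the smaller constant $5/4$, which is due to Sergeev.
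\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Newton's method reduces the square root and the reciprocal of a power series to polynomial multiplication, at the loss of a constant factor. The algorithms with the smallest constants cut the series into blocks and reuse the Fourier transforms of the blocks, as in the work of Bernstein \cite{bernstein} and van der Hoeven \cite{vdh}. We show that much of the usual bookkeeping in these algorithms can be dropped.

Let $f \in \CCxx$ have constant term $1$, and write $M(n)$ for the cost of an FFT-based product of two polynomials with $n$ coefficients. All our bounds are in the cost model of Harvey \cite{harvey}, recalled in Section \ref{sec:notation}.

Harvey computes $f^{1/2} \bmod x^n$ in time $(4/3 + o(1)) M(n)$, and $f^{-1} \bmod x^n$ in time $(13/9 + o(1)) M(n)$ \cite[Theorems 3 and 5]{harvey}. To find a block of the square root, he computes a residual, truncates it, transforms it again, and multiplies it by a short inverse. His reciprocal algorithm has four stages. The first is a blockwise division. The other three carry out a third-order Newton step, arranged so that two of its products share their inverse transforms.

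Sergeev \cite{sergeev} obtained $(5/4 + o(1)) M(n)$ for both operations. We have not been able to consult the full text of that paper, and we rely on his account of its technique in \cite{sergeev-exp}. There he multiplies three blocks at a time, using transforms of triple length. Each step produces a run of blocks, and extra transforms are needed at the boundary of the run. To make these negligible he works with two auxiliary scales, a block length and a much larger step length.

Our proof has one auxiliary scale, and it never computes a residual. A single block of a triple product can be read off from exactly one inverse transform, with no boundary cost (Lemma \ref{lem:block}). So there is no reason to group blocks into runs or Newton stages: the approximation may change after every block. If $g$ is the desired series and $G$ is a suitable known truncation of it, then the next block of $g$ is
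\[
 g_{[k]} = (hf - hG^2)_{[k]} \quad \text{for $g = f^{1/2}$}, \qquad
 g_{[k]} = -(fG^2)_{[k]} \quad \text{for $g = f^{-1}$},
\]
where $h$ is the first block of $1/(2g)$. The algorithms just evaluate these formulas for $k = 1, 2, \ldots$. Both spend five transforms on every two blocks, and a transform costs half as much as a product of two blocks. This gives the constant $5/4$ (Theorems \ref{thm:sqrt} and \ref{thm:recip}), and hence both of Harvey's theorems. A remark in Section \ref{sec:sqrt}, not needed for these results, adjusts the block sizes to reach $56/45 = 1.244\ldots$ for the square root.

The ingredients come from earlier work. Lemma \ref{lem:block} is a three-factor form of the middle product \cite{hqz}, whose two-factor form is applied to blocks in \cite{vdh} and \cite[Lemma 1]{harvey}. Sch\"onhage \cite{schonhage} evaluated the Newton correction $fG^2$ as one cyclic convolution, without blocks. Correcting a square root by means of a low-precision inverse is the device of Karp and Markstein \cite{km}. Triple-length transforms of blocks, and double-length blocks for a series that meets only one other factor, both appear in Sergeev's work \cite{sergeev-exp}. Our contribution is to combine these ideas one block at a time, which reduces each correctness proof to a single identity.

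\section{Notation and complexity assumptions}
\label{sec:notation}

Time is measured in ring operations in $\CC$, with roots of unity available as constants. For a polynomial $p$ of any degree, let $\fourier_L(p)$ be the vector of its values at the $L$th roots of unity. The map $\fourier_L$ takes sums and products to componentwise sums and products, and the inverse transform recovers $p \bmod (x^L - 1)$ from $\fourier_L(p)$. Let $T(L)$ be the cost of an inverse transform, or of a forward transform of a polynomial of degree less than $L$.

The cost model consists of three assumptions.
\begin{itemize}
\item[(a)] $M(n) = \Theta(n \log n)$.
\item[(b)] $T(2\ell) = (1/3 + o(1)) M(\ell)$ for $\ell$ in an infinite set $S$ of positive integers whose consecutive elements have ratio tending to $1$.
\item[(c)] $(n/\ell) M(\ell) \leq (1 + o(1)) M(n)$ when $n/\ell \to \infty$ and $n/\ell = o(\log n)$.
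\end{itemize}
The first two are stated in \cite{harvey}, and the third is used tacitly in the proof of Theorem 3 there. It holds, for example, if $M(n)/n$ is nondecreasing or if $M(n) \sim cn \log n$.

To obtain the first block we use the classical bound given by Newton's method: if $f = 1 \bmod x$, then $f^{-1}$ and $f^{1/2}$ can be computed modulo $x^m$ in time $O(m \log m)$ \cite[\S 13]{brent}. We quote no other result. Square roots are always taken with constant term $1$.

Fix a block length $m \geq 1$ and a transform length $L \geq 3m$. Put $X = x^m$ and $\fourier = \fourier_L$. As in \cite{harvey}, the \emph{blocks} of a series $u$ are the polynomials $u_{[k]}$ of degree less than $m$ such that $u = \sum_k u_{[k]} X^k$. The series being computed is always called $g$, and its truncations are
\[ G_t = g_{[0]} + g_{[1]} X + \cdots + g_{[t-1]} X^{t-1}. \]
Thus $X^t$ divides $g - G_t$, and $(G_t)_{[k]} = 0$ for $k \geq t$.

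\section{Blockwise triple products}
\label{sec:block}

By a \emph{term} we mean an expression $\pm X^j p_1 p_2 p_3$, where $j \geq 0$ and the \emph{factors} $p_1, p_2, p_3$ are polynomials with $\deg(p_1 p_2 p_3) < 3m$. A factor may be equal to $1$.

\begin{lem}
\label{lem:block}
Let $P$ be a sum of $N \geq 1$ terms, and suppose that the transforms of their factors are known. Then any one block $P_{[k]}$ can be computed in time $T(L) + O(NL)$.
\end{lem}
\begin{proof}
Only terms with $k - 2 \leq j \leq k$ contribute to $P_{[k]}$. Let $Q$ be their sum, so that $Q_{[k]} = P_{[k]}$. The entries of $\fourier(X^j)$ are roots of unity, so we can form $\fourier(Q)$ componentwise in time $O(NL)$. One inverse transform then gives $Q \bmod (x^L - 1)$.

Let $km \leq e < (k+1)m$. Every exponent occurring in $Q$ lies in the interval $[(k-2)m, (k+3)m)$, and so differs from $e$ by less than $3m \leq L$. Hence the coefficient of $x^e$ in $Q$ equals the coefficient of $x^{e \bmod L}$ in $Q \bmod (x^L - 1)$.
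\end{proof}

\section{Square root}
\label{sec:sqrt}

Let $g = f^{1/2}$. For any series $G$ and $h$ we have
\begin{equation}
\label{eq:sqrt}
 g - G - (hf - hG^2) = (g - G)\bigl(1 - h(g + G)\bigr).
\end{equation}
Algorithm \ref{algo:sqrt} uses this identity with a fixed $h$ to gain one block at a time.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Square root}
\label{algo:sqrt}
\KwIn{an integer $s \geq 1$ and a series $f = 1 \bmod x$ \newline
$g_{[0]} = f^{1/2} \bmod X$ and $h = (2g_{[0]})^{-1} \bmod X$}
\KwOut{the blocks $g_{[0]}, \ldots, g_{[2s-1]}$ of $g = f^{1/2}$}
\medskip
Store $\fourier(h)$, and $\fourier(f_{[2i]} + f_{[2i+1]} X)$ for $0 \leq i < s$\;
\For{$k = 1, \ldots, 2s - 1$}{
  Store $\fourier(g_{[k-1]})$\;
  $g_{[k]} \assign (hf - hG_k^2)_{[k]}$, by Lemma \ref{lem:block}\;
}
\end{algorithm}

\begin{prop}
\label{prop:sqrt}
Algorithm \ref{algo:sqrt} computes $f^{1/2} \bmod X^{2s}$ in time $(5s - 1) T(L) + O(s^3 L)$.
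\end{prop}
\begin{proof}
Take $G = G_k$ in \eqref{eq:sqrt}, where $k \geq 1$. The first factor on the right is divisible by $X^k$. The second is divisible by $X$, because $g + G_k = 2g_{[0]} \bmod X$. So block $k$ of the left side vanishes. As $(G_k)_{[k]} = 0$, this is the formula used for $g_{[k]}$.

Modulo $X^{2s}$ we have
\[
 hf - hG_k^2 = \sum_{0 \leq i < s} X^{2i} h\, (f_{[2i]} + f_{[2i+1]} X) - \sum_{0 \leq a, b < k} X^{a+b} h\, g_{[a]} g_{[b]}.
\]
This is a sum of $O(s^2)$ terms whose factors have already been transformed, so Lemma \ref{lem:block} applies. In total there are $1 + s + (2s - 1)$ forward transforms and $2s - 1$ applications of the lemma.
\end{proof}

\begin{thm}
\label{thm:sqrt}
Assume \textup{(a)--(c)}. If $f \in \CCxx$ and $f = 1 \bmod x$, then $f^{1/2} \bmod x^n$ can be computed in time at most $(5/4 + o(1)) M(n)$.
\end{thm}
\begin{proof}
By (b) we can choose $\ell \in S$ with $\ell \sim n / \log\log n$. Put
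\[ L = 2\ell, \qquad m = \lfloor L/3 \rfloor, \qquad s = \lceil n/(2m) \rceil. \]
Then $2sm \geq n$ and $s \sim 3n/(4\ell)$. Compute $g_{[0]}$ and $h$ in time $O(m \log m)$, and run Algorithm \ref{algo:sqrt}. By (b) and (c), its transforms cost
\[
 (5s - 1) T(2\ell) \sim 5 \cdot \frac{3n}{4\ell} \cdot \frac{M(\ell)}{3} \leq \Bigl(\frac54 + o(1)\Bigr) M(n).
\]
The remaining work is at most
\[
 O(m \log m + s^4 L) = O\Bigl(\frac{n \log n}{\log\log n} + n (\log\log n)^3\Bigr),
\]
which is $o(M(n))$ by (a).
\end{proof}

\begin{rem}
Unequal block sizes give a constant slightly below $5/4$. Take $L \geq 16m$ and $r = \lceil n/m \rceil$, and replace $f$ by $f \bmod X^r$. Start from $G_{10}$ and $h = (2g)^{-1} \bmod X^{10}$, which cost $O(m \log m)$. For each $k = 10, 16, 22, \ldots$ less than $r$, put $t = 5 \lfloor k/5 \rfloor$, so that $\max(10, k - 4) \leq t \leq k$. With $G = G_t$, the right side of \eqref{eq:sqrt} is divisible by $X^{t+10}$, hence by $X^{k+6}$. So blocks $k, \ldots, k+5$ of $g$ agree with those of $hf - hG_t^2$.

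Cut $h$, $G_t$ and $f$ into segments of $1$, $5$ and $10$ blocks respectively, and transform each segment once, when it first appears. Then $hf - hG_t^2$ is a sum of $O(r^2)$ expressions $\pm X^j p$, where $p$ is a product of segments and $\deg p < 11m$. Only those with $k - 10 \leq j \leq k + 5$ matter. Their exponents lie in $[(k-10)m, (k+16)m)$, and so differ by less than $L$ from each exponent in $[km, (k+6)m)$. As in Lemma \ref{lem:block}, one inverse transform gives all six blocks.

The total is $r/10 + r/5 + r/6 + O(1) = 7r/15 + O(1)$ transforms and $O(r^3 L)$ other operations. Keep $\ell$ and $L = 2\ell$ as above, and take $m = \lfloor L/16 \rfloor$, so that $r \sim 8n/\ell$. Under (a)--(c) the time is at most $(56/45 + o(1)) M(n)$.
\end{rem}

\section{Reciprocal}
\label{sec:recip}

Now let $g = f^{-1}$. For any series $G$ we have the identity behind Newton's iteration,
\begin{equation}
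\label{eq:recip}
 g - 2G + fG^2 = f (g - G)^2.
\end{equation}
Algorithm \ref{algo:recip} also gains one block at a time. Since the error in \eqref{eq:recip} is squared, it can stop extending $G$ halfway.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Reciprocal}
\label{algo:recip}
\KwIn{an integer $s \geq 1$ and a series $f = 1 \bmod x$ \newline
$g_{[0]} = f^{-1} \bmod X$}
\KwOut{the blocks $g_{[0]}, \ldots, g_{[2s-1]}$ of $g = f^{-1}$}
\medskip
Store $\fourier(f_{[i]})$ for $0 \leq i < 2s$\;
\For{$k = 1, \ldots, 2s - 1$}{
  Store $\fourier(g_{[k-1]})$ if $k \leq s$\;
  $g_{[k]} \assign -(f G_t^2)_{[k]}$ with $t = \min(k, s)$, by Lemma \ref{lem:block}\;
}
\end{algorithm}

\begin{prop}
\label{prop:recip}
Algorithm \ref{algo:recip} computes $f^{-1} \bmod X^{2s}$ in time $(5s - 1) T(L) + O(s^4 L)$.
\end{prop}
\begin{proof}
Throughout the loop we have $t \leq k < 2t$. Take $G = G_t$ in \eqref{eq:recip}. The right side is divisible by $X^{2t}$, so block $k$ of the left side vanishes. As $(G_t)_{[k]} = 0$, this is the formula used for $g_{[k]}$.

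Modulo $X^{2s}$, the series $fG_t^2$ is the sum of the $O(s^3)$ terms $X^{i+a+b} f_{[i]} g_{[a]} g_{[b]}$ with $0 \leq i < 2s$ and $0 \leq a, b < t$. Their factors have already been transformed, so Lemma \ref{lem:block} applies. In total there are $2s + s$ forward transforms and $2s - 1$ applications of the lemma.
\end{proof}

\begin{thm}
\label{thm:recip}
Assume \textup{(a)--(c)}. If $f \in \CCxx$ and $f = 1 \bmod x$, then $f^{-1} \bmod x^n$ can be computed in time at most $(5/4 + o(1)) M(n)$.
\end{thm}
\begin{proof}
Choose $L$, $m$ and $s$ as in the proof of Theorem \ref{thm:sqrt}, compute $g_{[0]}$ in time $O(m \log m)$, and run Algorithm \ref{algo:recip}. By Proposition \ref{prop:recip}, the two cost estimates in that proof apply unchanged.
\end{proof}

\begin{rem}
The same bound holds for every invertible $f \in \CCxx$, once the scalar $1/f(0)$ is known, since rescaling the input and the output takes time $O(n)$.
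\end{rem}

\end{document}
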